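# Strong Convergence of the Projected Landweber Method to Nonnegative $L^q$ Solutions, $q>2$, for Analytic Kernels with a Division Property on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded linear operator on $L^2(I)$, where $I$ is a compact interval. Suppose that the functions in the range of $A^*$ are holomorphic in a common neighborhood of $I$ and that their zeros can be divided out within this range. Gaussian, Lorentzian and ideal low-pass blurring have this property, as do the Laplace and Stieltjes transforms. Whenever the nonnegative least-squares problem for $A$ is solvable, the projected Landweber iterates are shown to converge to a solution in $L^s$ for every $1\le s<2$. They converge in $L^2$ if this solution lies in $L^q$ for some $q>2$, in particular if it is bounded. For such solutions and operators of infinite rank, it follows that the hybrid steepest-descent method converges in norm for every nonnegative null sequence of parameters, and that the projected Landweber method with the discrepancy principle is a convergent regularization.

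**Key Words:** Projected Landweber method, hybrid steepest-descent method, strong convergence, constrained generalized pseudoinverses, severely ill-posed problems, Cauchy transform.

## 1. Introduction

Let $H$ and $Y$ be real Hilbert spaces, let $K\subset H$ be closed and convex, and let $A:H\to Y$ be a nonzero bounded linear operator. Given $b\in Y$, we consider the problem
$$\min_{x\in K}\|Ax-b\|^2. \tag{1}$$
For $0<\tau<2\|A\|^{-2}$, its solution set $S_b$ is the fixed point set of the nonexpansive mapping
$$Tx=P_K\big(x-\tau A^*(Ax-b)\big). \tag{2}$$

The Picard iteration of $T$ is the projected Landweber method. It converges weakly if $S_b\ne\emptyset$; see Eicke (Ref. 1). By an example of Hundal (Ref. 2), norm convergence can fail even if $K$ is a cone and $A$ has rank one. Acceleration does not remove this defect (Ref. 3).

Yamada (Ref. 4) obtained norm convergence from the hybrid steepest-descent method. Let $\theta:H\to\mathbb R$ have a $\kappa$-Lipschitzian and $\eta$-strongly monotone gradient. The minimizer of $\theta$ over $S_b$ is the value $\hat A_{K,\theta}(b)$ of the constrained generalized pseudoinverse. It is approximated by
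$$u_{n+1}=Tu_n-\lambda_{n+1}\mu_{n+1}\theta'(Tu_n),\qquad n\ge0. \tag{3}$$
Yamada took $\mu_n$ constant and assumed

(L1) $\lim\lambda_n=0$,

(L2) $\sum\lambda_n=\infty$,

together with a condition on the variation of $\{\lambda_n\}$. Xu and Kim (Ref. 5) relaxed the last condition. Zeng, Wong and Yao (Ref. 6) allowed $\mu_n$ to vary and replaced (L1) by a test on the iterates. All these results retain (L2).

In many inverse problems $A$ is injective. Then $\theta$ has nothing to select, and the last term of (3) serves only to force norm convergence. One would like to know whether it is needed for the most common constraint, the cone of nonnegative functions. In practice the unmodified iteration is used (Refs. 7, 8), and the question of its norm convergence goes back to Refs. 1 and 8.

For this cone, Bauschke and Borwein (Ref. 9) proved norm convergence of alternating projections for one linear equation, and for finitely many under further conditions; see also Refs. 10, 11. For other special constraint sets, see Ref. 12. We know of no published theorem that covers all bounded nonnegative solutions of a standard severely ill-posed problem such as Gaussian deblurring or Laplace inversion.

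We prove such a theorem. From now on, $I$ is a compact interval, $H=L^2(I)$ and $K=\{x\in H:x\ge0\}$. Let $\mathcal R$ be the complex linear span of the range of $A^*$. Our assumption is the following division property.

**(D)** There is a connected open set $\Omega\subset\mathbb C$ containing $I$ to which every $v\in\mathcal R$ extends holomorphically. If $v\in\mathcal R$, $z\in\Omega$ and $v(z)=0$, then $v(t)/(t-z)$ belongs to $\mathcal R$.

Examples are given in Section 4. Assume (D) and $S_b\neq\emptyset$, and let $x^*$ be the weak limit of the projected Landweber iterates. Norm convergence could fail through oscillation or through concentration of mass. Theorem 3.1 excludes oscillation: the iterates converge in $L^s$ for $1\le s<2$. Theorem 3.2 excludes concentration when $x^*\in L^q$ for some $q>2$, and so gives convergence in $H$. No smoothness, source condition or regularity of the support of $x^*$ is required. In Section 4 we deduce that, for such $x^*$ and $A$ of infinite rank, algorithm (3) needs only $\lambda_n\mu_n\to0$.

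Both theorems rest on the fact that the Cauchy transform of the error almost commutes with multiplication by the accumulated gradients. Division properties like (D) are classical in spaces of entire functions (Ref. 13). The last step of the proof of Theorem 3.1 localizes the theorem of Neuwirth and Newman on positive $H^{1/2}$ functions (Ref. 14), by means of a subharmonic function of the kind used by Pichorides (Ref. 15).

## 2. Preliminaries

Functions on $I$ are extended by zero. We write $f_\pm$ for the positive and negative parts of $f$, and $Mf$ for its Hardy–Littlewood maximal function. The letter $C$ denotes a constant that may change from line to line.

Let $\{\tau_n\}$ satisfy $0<\inf\tau_n\le\sup\tau_n<2\|A\|^{-2}$. For $x_0\in K$, put
$$x_{n+1}=\big(x_n-\tau_nA^*(Ax_n-b)\big)_+ . \tag{4}$$
Let $\ell_n$ be the negative part of the expression in parentheses, so that $\ell_nx_{n+1}=0$. The first lemma is essentially known; cf. Refs. 1, 16.

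**Lemma 2.1.** If $S_b\ne\emptyset$, then $\{x_n\}$ converges weakly to some $x^*\in S_b$. Put
$$e_n=x_n-x^*,\qquad g=A^*(Ax^*-b),\qquad \varphi_n=\tfrac12\|Ae_n\|^2+\langle g,x_n\rangle .$$
Then $g\ge0$ and $gx^*=0$. The sequences $\{\|e_n\|\}$ and $\{\varphi_n\}$ are nonincreasing, and
$$\sum_n\big(\varphi_n+\langle x^*,\ell_n\rangle+\|x_{n+1}-x_n\|^2\big)<\infty .$$

**Proof.** First let $x^*$ be any point of $S_b$. The assertions on $g$ are the optimality conditions for (1). They give $2\varphi_n=\|Ax_n-b\|^2-\|Ax^*-b\|^2$. Taking squared norms in $e_{n+1}+\tau_ng-\ell_n=e_n-\tau_nA^*Ae_n$, we obtain
$$\|e_{n+1}\|^2+2\tau_n\langle g,x_{n+1}\rangle+2\langle x^*,\ell_n\rangle\le\|e_n\|^2-\tau_n(2-\tau_n\|A\|^2)\|Ae_n\|^2 .$$
The descent inequality for a projected gradient step reads
$$\varphi_{n+1}\le\varphi_n-(\tau_n^{-1}-\|A\|^2/2)\|x_{n+1}-x_n\|^2 .$$
These two inequalities give the monotonicity and summability. In particular, all weak cluster points lie in $S_b$, and Opial's lemma yields weak convergence. □

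For a finite real measure $\nu$ on $I$, define the Cauchy transform
$$\mathcal C\nu(z)=\frac1\pi\int\frac{d\nu(t)}{t-z},\qquad z\notin I .$$
Its values in the upper half-plane $\mathbb C_+$ determine $\nu$. Let $\omega_z$ be harmonic measure on $\mathbb R$ at $z\in\mathbb C_+$. Values on $\mathbb R$ will mean boundary values from $\mathbb C_+$. The Hardy classes $H^s$ are transferred from the disc by a conformal map.

**Lemma 2.2** (see Ref. 17). Let $f\in L^1(I)$ be real and let $z\in\mathbb C_+$.

(i) We have $\operatorname{Im}\mathcal Cf(z)=\int f\,d\omega_z$, and $\operatorname{Im}\mathcal Cf=f$ a.e. on $\mathbb R$. Also, $\|\mathcal Cf\|_{L^2(\mathbb R)}\le C\|f\|_2$.

(ii) (Kolmogorov) For $0<s<1$, we have $\mathcal Cf\in H^s$ and
$$\|\mathcal Cf-\operatorname{Re}\mathcal Cf(z)\|_{L^s(\omega_z)}\le C_s\int|f|\,d\omega_z .$$

(iii) (Khinchin–Ostrowski) If $\{f_n\}$ is bounded in $L^1(I)$ and $\mathcal Cf_n\to0$ in measure on a set of positive measure, then $\mathcal Cf_n\to0$ pointwise in $\mathbb C_+$.

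Part (iii) follows from (ii) and the inequality $\log|\mathcal Cf_n(z)|\le\int\log|\mathcal Cf_n|\,d\omega_z$.

**Lemma 2.3.** Assume (D). There are a neighborhood $\Omega_0=\{z:\operatorname{dist}(z,I)<r_0\}\subset\Omega$ and a function $a$ in the range of $A^*$, positive on $I$ and without zeros in $\Omega_0$, with the following property. If $y\in Y$, $v=A^*y$, $p=v/a$ and $e\in H$, then $\sup_I|v|\le C\|y\|$ and
$$|\mathcal C(ev)(z)-p(z)\,\mathcal C(ae)(z)|\le C\|Ae\|\,\|y\|,\qquad z\in\Omega_0\setminus I. \tag{5}$$
Moreover, $A$ is injective if it has infinite rank.

**Proof.** Complexify $Y$ and give $\mathcal R$ the Hilbert norm $\|v\|_{\mathcal R}=\min\{\|y\|:A^*y=v\}$. By the closed graph theorem, convergence in $\mathcal R$ implies locally uniform convergence in $\Omega$. This gives the bound on $\sup_I|v|$.

Take a nonzero function in the range of $A^*$, divide out its finitely many zeros on $I$, and change the sign if necessary. Call the result $a$. Choose $r_0$ so that $\overline{\Omega_0}\subset\Omega$ and $a$ has no zeros in $\overline{\Omega_0}$. For $z\in\overline{\Omega_0}$, put
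$$R_zv(t)=\frac{v(t)-v(z)a(t)/a(z)}{t-z}.$$
By (D) and the closed graph theorem, $R_z$ is bounded on $\mathcal R$. The identity $R_w-R_z=(w-z)R_zR_w$ shows that $\|R_z\|$ is locally bounded, hence bounded on $\overline{\Omega_0}$. The expression inside the absolute value in (5) equals $\pi^{-1}\int eR_zv\,dt$. Since $|\int ew\,dt|\le\|Ae\|\,\|w\|_{\mathcal R}$ for $w\in\mathcal R$, we obtain (5).

Finally, suppose that $Ae=0$ and $e\ne0$. By (5), every $p=v/a$ equals $\mathcal C(ev)/\mathcal C(ae)$. Thus $p$ extends to a rational function. Its poles, with multiplicities, are among the finitely many zeros of $\mathcal C(ae)$ outside $\Omega_0$, including $\infty$. Hence $\mathcal R$ is finite dimensional. □

A Pick function is a holomorphic function on $\mathbb C_+$ with nonnegative imaginary part. Put $\chi(z)=(1+|z|^2)/\operatorname{Im}z$.

**Lemma 2.4.** (i) A Pick function $F$ satisfies
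$$|F(z)-\operatorname{Re}F(i)|\le2\chi(z)\operatorname{Im}F(i),\qquad |F(z)|\ge\frac{|F(i)|}{3\chi(z)},$$
and $\operatorname{Im}F(i\rho)\ge\rho^{-1}\operatorname{Im}F(i)$ for $\rho\ge1$.

(ii) If $B$ is holomorphic in $\mathbb C_+$, $|B|\le1$ and $D>0$, then, with an absolute constant $C$,
$$\iint_{\mathbb C_+\cap\{|z|<2D\}}\log\frac1{|B|}\le CD^2\log\frac1{|B(iD)|}.$$

**Proof.** Part (i) follows from the Nevanlinna representations of $F$ and $-1/F$.

For (ii), we may take $D=1$. By the canonical factorization, $\log(1/|B|)$ is a positive superposition of the functions
$$\operatorname{Im}z,\qquad \frac{\operatorname{Im}z}{|z-t|^2}\ \ (t\in\mathbb R),\qquad G_w(z)=\log\Big|\frac{z-\bar w}{z-w}\Big|\ \ (w\in\mathbb C_+).$$
It suffices to bound the integral of each by a multiple of its value at $i$. This is immediate for the first two. For the third, use $G_w(z)\le2\operatorname{Im}w/|z-w|$ if $|w|\le4$, and $G_w(z)\le2\operatorname{Im}z\operatorname{Im}w/|z-w|^2$ otherwise. Then compare with $G_w(i)\ge2\operatorname{Im}w/|i-\bar w|^2$. □

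## 3. Projected Landweber Algorithm with Variable Parameters

Throughout this section, (D) holds and $S_b\ne\emptyset$.

**Algorithm 3.1.** Choose $x_0\in K$ and $\{\tau_n\}$ with $0<\inf\tau_n\le\sup\tau_n<2\|A\|^{-2}$, and generate $\{x_n\}$ by (4).

We keep the notation of Lemmas 2.1 and 2.3. In particular, $x^*$ is the weak limit of $\{x_n\}$.

**Theorem 3.1.** Assume (D) and $S_b\ne\emptyset$. Then $x_n\to x^*$ in $L^s(I)$ for every $1\le s<2$. If $x^*=0$, then $x_n\to0$ in $H$.

**Remark 3.1.** If $A$ has infinite rank, then $S_b=\{x^*\}$ by Lemma 2.3. In this case $x^*=\hat A_{K,\theta}(b)$ for every $\theta$ and every $x_0$.

**Proof of Theorem 3.1.** The argument has four steps.

**Step 1. The case $x^*=0$.** Since $g\ge0$, we have
$$x_{j+1}\le x_j+\tau_j|A^*Ax_j|\le x_j+C\varphi_j^{1/2}.$$
Also, $\int x_n\le C\langle a,x_n\rangle\le C\varphi_n^{1/2}$. Hence, for $k<n$,
$$\|x_n\|^2\le\langle x_n,x_k\rangle+C\varphi_n^{1/2}\sum_{j=k}^{n-1}\varphi_j^{1/2}\le\langle x_n,x_k\rangle+C\sum_{j\ge k}\varphi_j .$$
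Letting $n\to\infty$ and then $k\to\infty$ gives $\|x_n\|\to0$.

**Step 2. Basic estimates when $x^*\ne0$.** The set $E=\{x^*>0\}$ has positive measure. The analytic function $g$ vanishes a.e. on $E$, so $g=0$. Put $L_n=\sum_{j<n}\ell_j$ and $L=\sup_nL_n$. By Lemma 2.1, $\int_Ex^*L<\infty$, so $L$ is finite a.e. on $E$. We set $x^*L=0$ off $E$. For $j\le k$, define
$$v_{j,k}=-\sum_{l=j}^{k-1}\tau_lA^*Ae_l=x_k-x_j-(L_k-L_j), \tag{6}$$
and put $p_{j,k}=v_{j,k}/a$ and $F_n=\mathcal C(ae_n)$.

The numbers $\|Ae_n\|$ are nonincreasing and square summable. Therefore
$$\varepsilon_n:=\|Ae_n\|\sum_{l<n}\tau_l\|Ae_l\|\to0 .$$
For $j\le k\le n$, the Cauchy–Schwarz inequality and Lemma 2.3 give
$$|\langle e_n,v_{j,k}\rangle|\le\varepsilon_n,\qquad|\mathcal C(e_nv_{j,k})-p_{j,k}F_n|\le C\varepsilon_n . \tag{7}$$
The second estimate holds on $\Omega_0\setminus I$, and hence a.e. on $I$. Furthermore,
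$$\langle x_n,L_n\rangle=\langle x^*,L_n\rangle+\langle e_n,x_n-x_0\rangle-\langle e_n,v_{0,n}\rangle$$
is bounded. Since $|v_{j,k}|\le x_j+x_k+L_n$, it follows that
$$\|e_nv_{j,k}\|_1\le C,\qquad j\le k\le n. \tag{8}$$

If $\|e_n\|\to0$, the theorem holds. In the remaining two steps we assume $\lim\|e_n\|>0$.

**Step 3. The measures $e_nv_{0,n}\,dt$ tend weak\* to zero.** Suppose not. By (8), they converge to some $\nu\ne0$ along a subsequence, whose indices we denote by $n_0$. Choose a positively oriented ellipse $\gamma\subset\Omega_0$ around $I$ on which $\mathcal C\nu$ has no zeros. Let $r$ be the number of zeros of $\mathcal C\nu$ outside $\gamma$, counted with multiplicity and including $\infty$. Put $J=r+1$.

Let $0<\delta<\lim\|e_n\|$. For $0\le j<J$, let $n_{j+1}$ be the first $n>n_j$ with $\|x_n-x_{n_j}\|\ge\delta$. It exists because $\liminf_n\|x_n-x_{n_j}\|\ge\|e_{n_j}\|>\delta$. Since $\|x_{n+1}-x_n\|\to0$, we have $\|x_{n_{j+1}}-x_{n_j}\|\to\delta$ as $n_0\to\infty$. By (8), along a further subsequence there are weak\* limits
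$$e_{n_j}v_{0,n_0}\,dt\to\nu_j\quad(0\le j\le J),\qquad e_{n_J}v_{n_k,n_{k+1}}\,dt\to\sigma_k\quad(0\le k<J).$$

We claim that $\nu_J\to\nu$ weak\* as $\delta\to0$. The functions $f=(e_{n_J}-e_{n_0})v_{0,n_0}$ are bounded in $L^1$, uniformly in $\delta$. By (7),
$$\mathcal Cf=p_{0,n_0}(F_{n_J}-F_{n_0})+o(1)\quad\text{a.e. on }I .$$
The first factor is bounded in measure on $E$, because $|v_{0,n_0}|\le x_0+x_{n_0}+L$. The second has $L^2$ norm at most $CJ\delta+o(1)$. Apply Lemma 2.2(iii) along a sequence $\delta\to0$, taking $n_0$ sufficiently large for each $\delta$. This gives $\mathcal C(\nu_J-\nu)\to0$ pointwise in $\mathbb C_+$. The measures are uniformly bounded, so the claim follows.

Fix $\delta$ so small that $|\mathcal C\nu_J-\mathcal C\nu|<|\mathcal C\nu|$ on $\gamma$. By Rouché's theorem, $\mathcal C\nu_J$ has no zeros on $\gamma$ and exactly $r$ zeros outside it. By (7), uniformly on $\gamma$,
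$$F_{n_j}p_{n_k,n_{k+1}}=\frac{(F_{n_j}p_{0,n_0})(F_{n_J}p_{n_k,n_{k+1}})}{F_{n_J}p_{0,n_0}}\longrightarrow\frac{\mathcal C\nu_j\,\mathcal C\sigma_k}{\mathcal C\nu_J}.$$
Cauchy's formula now gives, for $0\le j,k<J$,
$$t_{jk}:=\lim\langle e_{n_j},v_{n_k,n_{k+1}}\rangle=\frac i2\oint_\gamma\frac{\mathcal C\nu_j\,\mathcal C\sigma_k}{\mathcal C\nu_J}\,dz .$$

Each $\mathcal C\nu_j$ vanishes at $\infty$. Hence $r$ linear conditions on $(c_0,\dots,c_{J-1})$ suffice to make $\sum_jc_j\mathcal C\nu_j/\mathcal C\nu_J$ holomorphic outside $\gamma$ and zero at $\infty$. Its product with $\mathcal C\sigma_k$ is then $O(z^{-2})$, so $\sum_jc_jt_{jk}=0$ for all $k$. Since $J>r$, the matrix $(t_{jk})$ is singular.

On the other hand, $t_{jk}=0$ for $j>k$ by (7). For $n=n_j$ and $n'=n_{j+1}$, formula (6) and $\|e_{n'}\|\le\|e_n\|$ give
$$\langle e_n,v_{n,n'}\rangle\le\langle e_n,e_{n'}-e_n\rangle+\langle x^*,L_{n'}-L_n\rangle\le-\tfrac12\|x_{n'}-x_n\|^2+o(1).$$
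Thus $(t_{jk})$ is triangular with diagonal entries at most $-\delta^2/2$. This contradiction completes the step.

**Step 4. Convergence in measure.** Put $G_n=\mathcal C(e_nv_{0,n})$. By Step 3 and weak convergence, $G_n\to0$ and $F_n\to0$ pointwise in $\mathbb C_+$. On $I$ we have
$$p_{0,n}=a^{-2}\operatorname{Im}F_n+\zeta_n,\qquad\zeta_n=(x^*-x_0-L_n)/a,$$
and $\zeta_n$ has a finite limit $\zeta$ a.e. on $E$. Since $2iF_n\operatorname{Im}F_n=F_n^2-|F_n|^2$, estimate (7) becomes
$$F_n^2-2ia^2(G_n-\zeta_nF_n)=|F_n|^2+O(\varepsilon_n)\quad\text{a.e. on }I. \tag{9}$$

Every subsequence has a further subsequence along which $|F_n|^{4/3}$ converges weakly in $L^{3/2}(\mathbb R)$ to some $f\ge0$, and $(|F_n|^2+|e_nv_{0,n}|)\,dt$ converges weak\* to a finite measure $\sigma$ on $\mathbb R$. We show that $f=0$ a.e. on $E$.

Almost every $t_0\in E$ has the following properties as $z=t_0+iy\to t_0$. First, $\int f\,d\omega_z\to f(t_0)$. Second, the Poisson integral of $\sigma$ stays bounded. Third, by approximate continuity, $\omega_z(E_\delta)\to1$ for every $\delta>0$, where
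$$E_\delta=\{t\in E:|\zeta(t)-\zeta(t_0)|+|a(t)-a(t_0)|<\delta\}.$$
Fix such a point and define
$$W_n=F_n^2-2ia(t_0)^2\big(G_n-\zeta(t_0)F_n\big),\qquad Z_n=|F_n|^2+|F_n|+|G_n| .$$
Then $W_n\in H^{3/4}$ and $W_n(z)\to0$. By Lemma 2.2(ii), $\limsup_n\int Z_n^{3/4}d\omega_z\le C$, uniformly for $0<y<1$. By (9),
$$\big|W_n-|F_n|^2\big|\le Cm_nZ_n+C\varepsilon_n\quad\text{a.e. on }\mathbb R,$$
where $m_n=\min\{1,\delta+|\zeta_n-\zeta|\}$ on $E_\delta$ and $m_n=1$ elsewhere.

Consider the function
$$\psi(w)=|w|^{2/3}\cos\big(\tfrac23(\pi-|\arg w|)\big),\qquad|\arg w|\le\pi .$$
It is harmonic off $[0,\infty)$ and has a convex corner along $(0,\infty)$, so it is subharmonic in $\mathbb C$. It is Hölder continuous of order $2/3$, and $\psi(w)=-w^{2/3}/2$ for $w\ge0$. Since $W_n\in H^{3/4}$, we have $\psi(W_n(z))\le\int\psi(W_n)\,d\omega_z$. With Hölder's inequality, this yields
$$\tfrac12\int|F_n|^{4/3}d\omega_z\le o(1)+C\Big(\int Z_n^{3/4}d\omega_z\Big)^{8/9}\Big(\int m_n^6\,d\omega_z\Big)^{1/9}.$$
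Therefore
$$\int f\,d\omega_z\le C\big(\delta^6+1-\omega_z(E_\delta)\big)^{1/9}.$$
Letting $y\to0$ and then $\delta\to0$ gives $f(t_0)=0$.

Since $|ae_n|\le|F_n|$, we conclude that $e_n\to0$ in $L^{4/3}(E)$. On $I\setminus E$ the functions $e_n$ are nonnegative and weakly null, so they tend to zero in $L^1$. Thus $e_n\to0$ in measure, and boundedness in $L^2$ finishes the proof. □

Our main result adds convergence in $H$ itself.

**Theorem 3.2.** Assume (D) and $S_b\ne\emptyset$. If $x^*\in L^q(I)$ for some $q>2$, then $\|x_n-x^*\|\to0$. If moreover $x^*\ne0$, then
$$\sup_n x_n\in L^2(I). \tag{10}$$

**Remark 3.2.** If $x^*$ belongs to no $L^q$ with $q>2$, we obtain only Theorem 3.1. We do not know whether convergence in $H$ can fail in that case. The proofs use one complex variable and do not cover domains of higher dimension.

A narrow peak of $x_n$ that does not come from $x_0$ must come from a peak of some $p_{k,n}$. The next lemma will show that (7) prevents this function from bending downward near a high peak.

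**Lemma 3.1.** There is an absolute constant $C_0$ with the following property. Let $\Gamma\ge1$ and $D=C_0\Gamma^4$. Let $P$ be holomorphic in $|z|<2D$ and real on the real axis. Let $\Phi,\Psi,U,V$ be Pick functions such that
$$|P(\Phi-\Psi)-(U-V)|\le1\quad\text{on }\mathbb C_+\cap\{|z|<2D\}, \tag{11}$$
$$\operatorname{Im}\Phi(i)\ge1,\qquad\operatorname{Im}\Psi(i)\le D^{-3},\qquad\operatorname{Im}U(i\rho)\le\Gamma\quad(\rho\ge1). \tag{12}$$
Let $Q=q_0+q_1z+q_2z^2$ be the second Taylor polynomial of $P$ at $0$, and put $N=1+|q_0|+|q_1|+|q_2|$. Then
$$|P-Q|\le N/100\ \text{ on }[-2,2],\qquad q_2\ge-N/100 .$$

**Proof.** All constants in this proof are absolute. Dividing the four Pick functions by $\operatorname{Im}\Phi(i)$, and subtracting one real constant from both $\Phi$ and $\Psi$, we may assume that $\Phi(i)=\beta+i$ with $\beta$ real, and that $\operatorname{Re}\Psi(i)=0$. Then $|\Psi|\le2D^{-3}\chi$. Put
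$$B=\frac1{D\Psi+i}-\frac1{D\Phi+i}.$$
Both fractions lie in the disc $|w+i/2|\le1/2$, so $|B|\le1$. At $iD$ we have $|D\Psi|\le1/2$ and $\operatorname{Im}D\Phi\ge1$, so $|B(iD)|\ge1/6$. Also,
$$|\Phi-\Psi|=D^{-1}|B|\,|D\Phi+i|\,|D\Psi+i|\ge|B|\,|\Phi|\ge\frac{|B|\,|\Phi(i)|}{3\chi}.$$

Put $N'=1+|P(i)|$. By (11), $|U(i)-V(i)|\le CN'|\Phi(i)|$. Hence $\operatorname{Im}V(i)\le C\Gamma N'|\Phi(i)|$, and Lemma 2.4(i) gives $|U-V|+1\le C\Gamma N'|\Phi(i)|\chi$. Thus $|P|\le C\Gamma N'\chi^2/|B|$ on the half-disc. In particular,
$$\log^+\frac{|P(z)|}{\Gamma N'D^2}\le C+2\log^+\frac D{\operatorname{Im}z}+\log\frac1{|B(z)|}.$$
The left side is subharmonic in $|z|<2D$ and invariant under conjugation. By Lemma 2.4(ii), its mean over this disc is bounded. It follows that $|P|\le C\Gamma N'D^2$ for $|z|\le D$.

Cauchy's estimates give $|P-Q|\le C\Gamma N'|z|^3/D$ for $|z|\le D/2$. Taking $z=i$ shows that $N'\le2N$ if $C_0$ is large. Hence
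$$|P(z)-Q(z)|\le C\Gamma N|z|^3/D,\qquad|z|\le D/2. \tag{13}$$
This proves the first assertion.

Suppose that $q_2<-N/100$. The vertex $t_1$ of $Q$ then satisfies $|t_1|\le50$. By (11), (12) and Harnack's inequality,
$$\operatorname{Im}(P\Phi)\le C\Gamma+|P\Psi|\qquad(|\operatorname{Re}z|\le51,\ 1\le\operatorname{Im}z\le D). \tag{14}$$
At the points $t_1\pm1+i$ we have $\operatorname{Im}Q=\pm2q_2$, $|P|\le CN$ and $|\Phi-\beta|\le C$. By (13), $\beta\operatorname{Im}P\ge N|\beta|/100$ at one of them. So (14) gives $|\beta|\le C\Gamma$.

Now take $z=t_1+i\rho$ with $\rho=C_1\Gamma$, where $C_1\ge50$ and $C_0\ge C_1^4$. At this point $Q$ is real, and
$$Q(z)=Q(t_1)+|q_2|\rho^2\ge q_0+|q_2|\rho^2\ge N\rho^2/200 .$$
Moreover, $\operatorname{Im}\Phi(z)\ge1/(C\rho)$, $|\Phi(z)|\le C\rho$ and $|P(z)|\le CN\rho^2$. Therefore (13) and (14) yield
$$N\rho\le C\operatorname{Im}(Q\Phi)(z)\le C\big(\Gamma+N\rho^3D^{-3}+\Gamma N\rho^4/D\big)\le C\Gamma N,$$
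with $C$ independent of $C_1$. This is impossible for large $C_1$. □

**Proof of Theorem 3.2.** By Theorem 3.1 and dominated convergence, it suffices to prove (10) when $x^*\ne0$. We may assume $q<\infty$. Fix $\bar n$ and put
$$X=\max_{n\le\bar n}x_n,\qquad h=X^2+x^*(X+L),\qquad d(t)=\operatorname{dist}(t,\partial I),$$
$$m=Mh+\|h\|_1/d,\qquad w=1+Mx^*+d^{-1/q}.$$
No constant below depends on $\bar n$. We claim that, at every interior point of $I$,
$$p_{k,n}\le Cw+C(wm^{12})^{1/25},\qquad0\le k<n\le\bar n. \tag{15}$$

**Step 1. Choice of a scale.** Write $p=p_{k,n}$ and $v=v_{k,n}$. By (6), $v_+\le x_n$ and $v_-\le X+L$. Hence $e_nv=f_1-f_2$, where
$$0\le f_1:=x_nv_++x^*v_-\le h,\qquad f_2:=x_nv_-+x^*v_+\ge0 .$$

Let $t_0$ be an interior point with $\Lambda:=p(t_0)>0$ and with $m(t_0)$, $w(t_0)$ finite. Fix a constant $c_*\ge1$ with $c_*\min_Ia^2\ge8\pi$. Put $\Gamma=1+c_*m(t_0)/\Lambda^2$ and $D=C_0\Gamma^4$. To prove (15), it is enough to show that
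$$\Lambda\ge C_2\,w(t_0)\,\Gamma^{12} \tag{16}$$
is impossible for a sufficiently large constant $C_2$.

Assume (16), and let $y>0$ be the largest number such that
$$\int_{I\cap[t_0-y,t_0+y]}p_+\,dt\ge\Lambda y/2. \tag{17}$$
Such numbers exist by continuity of $p$. They satisfy $y\le C/\Lambda$ because $p_+\le x_n/a$. By (16), both $D^2y$ and $D/\Lambda^2$ are at most $C/C_2$.

We shall find an interval of length $2y$ in $I\cap[t_0-2y,t_0+2y]$ on which the mean of $p$ is at least $\Lambda/2$. Then $2y$ also satisfies (17), a contradiction.

In each of the two cases below we define $P$ and a linear map $\mathcal S$ that sends nonnegative functions to Pick functions, and we put
$$\Phi=\frac{\mathcal S(ax_n)}\Lambda,\quad\Psi=\frac{\mathcal S(ax^*)}\Lambda,\quad U=\frac{\mathcal Sf_1}{\Lambda^2},\quad V=\frac{\mathcal Sf_2}{\Lambda^2}.$$
For large $C_2$, the function $P$ is holomorphic in $|z|<2D$, since $D^2y$ is small. Condition (11) follows from (7), since $D/\Lambda^2$ is small. So only (12) has to be checked.

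**Step 2. The case $d(t_0)\ge2y$.** Let
$$P(z)=p(t_0+yz)/\Lambda,\qquad\mathcal Sf(z)=c_*\,\mathcal Cf(t_0+yz).$$
By (17) and $ax_n\ge a^2p_+$, we have $\operatorname{Im}\Phi(i)\ge1$. Poisson integrals above $t_0$ are bounded by the maximal function at $t_0$. Hence $\operatorname{Im}U(i\rho)\le\Gamma$, and by (16),
$$\operatorname{Im}\Psi(i)\le Cw(t_0)/\Lambda\le D^{-3}.$$

Lemma 3.1 applies, with $q_0=1$ and $N\ge2$. On whichever of $[-2,0]$ and $[0,2]$ has $q_1t\ge0$, the mean of $P$ is at least
$$1+|q_1|+\tfrac43q_2-\tfrac N{100}\ge N-1-\tfrac{4N}{100}\ge\tfrac12 .$$
This gives the required interval.

**Step 3. The case $d(t_0)<2y$.** After a translation and possibly a reflection, the left endpoint of $I$ is $0$ and $t_0=d(t_0)$. For large $C_2$ we have $[0,4y]\subset I$. Let
$$P(z)=p(yz^2)/\Lambda,\qquad\mathcal Sf(z)=c_*\,z\,\mathcal Cf(yz^2).$$
For $t\ge0$, the function $z/(t-yz^2)$ is a Pick function. Hence so is $\mathcal Sf$ for $f\ge0$, and
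$$\operatorname{Im}\mathcal Sf(i\rho)=\frac{c_*}\pi\int\frac{\rho f(t)}{t+y\rho^2}\,dt .$$
The interval in (17) lies in $[0,3y]$, so $\operatorname{Im}\Phi(i)\ge1$. Using $y>d(t_0)/2$ and Hölder's inequality, we find, for $\rho\ge1$,
$$\operatorname{Im}U(i\rho)\le\frac{c_*\|h\|_1}{\pi y\Lambda^2}\le\Gamma,\qquad\operatorname{Im}\Psi(i)\le\frac{Cy^{-1/q}}\Lambda\le\frac{Cw(t_0)}\Lambda\le D^{-3}.$$

Lemma 3.1 applies, with $q_1=0$ because $P$ is even. Thus
$$|p(ys)/\Lambda-q_0-q_2s|\le N/100,\qquad0\le s\le4 .$$
At $s_0=t_0/y<2$ this reads $|1-q_0-q_2s_0|\le N/100$, which implies $N\le4(1+|q_2|)$. The mean of $p/\Lambda$ over $[t_0,t_0+2y]$ is therefore at least
$$q_0+q_2(s_0+1)-\tfrac N{100}\ge1+q_2-\tfrac{2N}{100}\ge1+|q_2|-\tfrac{4N}{100}\ge\tfrac12 .$$
This completes the proof of (15).

**Step 4. The maximal inequality.** For a fixed $t$, consider the last index $k\le n$ with $x_k(t)=0$, if there is one. No truncation occurs at $t$ between that index and $n$. Hence
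$$x_n\le x_0+\max_{k<n}(v_{k,n})_+\quad\text{a.e.}$$
By (15),
$$X^2\le C\big(x_0^2+w^2+w^{2/25}m^{24/25}\big).$$

The function $w$ belongs to $L^r(I)$ for $2<r<q$. The function $m$ has weak $L^1$ norm at most $C\|h\|_1$, so $\int_Im^s\le C_s\|h\|_1^s$ for $0<s<1$. Apply Hölder's inequality with the exponent $25r/2$, whose conjugate is less than $25/24$. Since $\|h\|_1\le C(1+\|X\|^2)$, we obtain
$$\|X\|^2\le C+C\big(1+\|X\|^2\big)^{24/25}.$$
As $\|X\|$ is finite, it is bounded independently of $\bar n$. Monotone convergence gives (10). □

## 4. Applications to Constrained Generalized Pseudoinverse

We first verify (D) for several standard operators.

**Lemma 4.1.** The following operators on $L^2(I)$ satisfy (D) and are injective.

(i) Convolution $Ax=k*x\in L^2(\mathbb R)$, where $0\ne k\in L^2(\mathbb R)$ is real and, for some $c,C>0$,
$$|\hat k(\xi')|\le Ce^{-c(\xi'-\xi)}|\hat k(\xi)|,\qquad0\le\xi\le\xi' .$$
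This includes the Gaussian, Lorentzian and Voigt kernels. It also includes every band-limited kernel with $|\hat k|$ nonincreasing on $[0,\infty)$.

(ii) The Laplace transform $Ax(s)=\int_Ie^{-st}x(t)\,dt$ into $L^2(s_0,s_1)$. Here $s_0$ is finite, and $s_1=\infty$ is allowed if $I\subset(0,\infty)$.

(iii) Gaussian blurring observed on a bounded interval.

(iv) The Stieltjes transform $Ax(s)=\int_Ix(t)(s-t)^{-1}dt$ into $L^2(I')$, where $I'$ is an interval at positive distance from $I$.

(v) The moment operator $Ax=(\int_It^jx(t)\,dt)_{j\ge0}\in\ell^2$, where $I\subset(-1,1)$.

**Proof.** (i) The elements of $\mathcal R$ are the functions $v(t)=\int e^{it\xi}f(\xi)\,d\xi$ with $|f|\le|\hat k|f_0$ for some $f_0\in L^2(\mathbb R)$. They are holomorphic for $|\operatorname{Im}t|<c$. The function $(v(t)-v(z))/(t-z)$ has the same form, with $f(\xi)$ replaced for $\xi>0$ by
$$i\int_\xi^\infty f(\xi')e^{iz(\xi'-\xi)}d\xi',$$
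and by the analogous expression for $\xi<0$. This is bounded by $C|\hat k(\xi)|$ times the convolution of $f_0$ with $e^{-(c-|\operatorname{Im}z|)|\cdot|}$. That convolution lies in $L^2$.

(ii) Let $v(t)=\int_{s_0}^{s_1}e^{-st}y(s)\,ds$ and $v(z)=0$, with $\operatorname{Re}z>0$ if $s_1=\infty$. Integration by parts shows that $v(t)/(t-z)$ is the transform of the $L^2$ function $-\int_s^{s_1}e^{(s-s')z}y(s')\,ds'$.

(iii) Here $\mathcal R$ is a fixed Gaussian times a space of type (ii).

(iv) Taking the divided difference at $z$ replaces $y(s)$ by $y(s)/(s-z)$.

(v) Here $\mathcal R$ is the Hardy space $H^2$ of the unit disc.

In each case, injectivity follows from analyticity and the uniqueness theorem for the transform concerned. □

In the rest of this section we assume that $A$ satisfies (D) and has infinite rank, and that $S_b=\{x^*\}$ with $x^*\in L^q(I)$ for some $q>2$.

**Theorem 4.1.** Under these assumptions, let $\theta'$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone on $H$, and let $T$ be given by (2). If $\lambda_n\mu_n\ge0$ and $\lambda_n\mu_n\to0$, then for every $u_0\in H$ the sequence (3) converges in norm to $\hat A_{K,\theta}(b)=x^*$.

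**Proof.** Put $\alpha_n=\lambda_{n+1}\mu_{n+1}$. For large $n$, the mapping $x\mapsto x-\alpha_n\theta'(x)$ has Lipschitz constant at most $(1-\eta\alpha_n)^{1/2}$. Hence
$$\|u_{n+1}-x^*\|\le(1-\eta\alpha_n/2)\|u_n-x^*\|+\alpha_n\|\theta'(x^*)\|,$$
and $\{u_n\}$ is bounded.

Suppose that $\sum\alpha_n<\infty$. Since $T$ is nonexpansive,
$$\|u_{n+k}-T^ku_n\|\le C\sum_{j\ge n}\alpha_j .$$
By Theorem 3.2, $T^ku_n\to x^*$ as $k\to\infty$. Letting $n\to\infty$ gives the conclusion.

Suppose that $\sum\alpha_n=\infty$. This case is standard, and we include a short argument. Put $s_n=\|Tu_n-x^*\|^2$ and $c=\tau(2-\tau\|A\|^2)$. For large $n$,
$$s_{n+1}\le(1-\eta\alpha_n)s_n-2\alpha_n\langle\theta'(x^*),u_{n+1}-x^*\rangle-c\|A(u_{n+1}-x^*)\|^2 .$$
As $A$ is injective, for each $\varepsilon>0$ there is $y$ with $\|\theta'(x^*)-A^*y\|\le\varepsilon$. Therefore
$$s_{n+1}\le(1-\eta\alpha_n)s_n+C\varepsilon\alpha_n+\alpha_n^2\|y\|^2/c .$$
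By Lemma 2.1 of Ref. 6, applied to $(s_n-C\varepsilon/\eta)_+$, we get $\limsup s_n\le C\varepsilon/\eta$. Thus $Tu_n\to x^*$, and so $u_n\to x^*$. □

Finally, we consider inexact data. Theorem 3.2 supplies the convergence for exact data that is needed in the argument of Hanke, Neubauer and Scherzer (Ref. 18).

**Theorem 4.2.** Under the same assumptions on $A$ and $x^*$, let $b=Ax^*$ and $\|b^\delta-b\|\le\delta$. Generate $\{x_n^\delta\}$ by (4) with $b^\delta$ in place of $b$, keeping $x_0$ and $\{\tau_n\}$ fixed. Put $c=2-\|A\|^2\sup\tau_n$ and fix $r>2/c$. Then there is a first index $n(\delta)$ with $\|Ax^\delta_{n(\delta)}-b^\delta\|\le r\delta$, and
$$\|x^\delta_{n(\delta)}-x^*\|\to0\quad\text{as }\delta\to0 .$$

**Proof.** With $\rho_n=\|Ax_n^\delta-b^\delta\|$, nonexpansiveness of $P_K$ gives
$$\|x_{n+1}^\delta-x^*\|^2\le\|x_n^\delta-x^*\|^2-\tau_n\rho_n(c\rho_n-2\delta).$$
Hence $n(\delta)$ is finite, and the error decreases up to that index. For fixed $k$, we have $x_k^\delta\to x_k$ as $\delta\to0$.

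If $n(\delta)\to\infty$ along a sequence $\delta\to0$, then $\limsup\|x^\delta_{n(\delta)}-x^*\|\le\|x_k-x^*\|$ for every $k$, and Theorem 3.2 applies. If $n(\delta)=k$ along such a sequence, then $Ax_k=b$, so $x_k=x^*$. Every sequence $\delta\to0$ has a subsequence of one of these two kinds. □

**Remark 4.1.** Take the ideal low-pass kernel, band-limited data and $\tau_n=1$. Then (4) is the method of alternating projections for band-limited extrapolation with support and positivity constraints (cf. Ref. 7). By Theorem 3.2, it converges in norm for every bounded nonnegative signal supported in $I$.
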